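\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}

\newcommand{\W}[1]{\textsf{W[#1]}}
\newcommand{\poly}{\textsf{P}}
\newcommand{\np}{\textsf{NP}}
\newcommand{\fpt}{\textsf{FPT}}
\newcommand{\prob}[1]{\textsc{#1}}
\newcommand{\elim}{\mathrm{elim}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\EP}[3]{\begin{center}
\begin{tabular}{|lp{0.78\columnwidth}|}\hline
\multicolumn{2}{|l|}{\textsc{#1}}\\ \hline
{\bf Given:} & #2\\ {\bf Question:} & #3\\ \hline
\end{tabular}\end{center}}

\begin{document}
\title{Tight Bounds on the Complexity of Controlling\\ the Two-Stage Majoritarian Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-stage majoritarian rule (TSMR) is a sequential voting rule due to Horan and Sprumont. Yang [2023] proved that five of the eight standard control problems for TSMR are \W{2}-hard with respect to the budget~$k$. We determine the exact level of all five. Constructive control by adding votes and by deleting votes are \W{3}-complete, and the other three are \W{2}-complete. For the first two, it is \W{3}-hard even to distinguish instances where $k$ operations suffice from instances where no number of operations does. With respect to the number of votes that must remain after deletion, we strengthen \W{2}-hardness to \np-hardness for constant values. Finally, constructive control by adding candidates is polynomial-time solvable for two votes and \W{1}-complete for every larger fixed number of votes, and up to a constant factor it has the same approximability as \prob{Directed Steiner Tree}.
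\end{abstract}

\section{Introduction}
An agent who decides who takes part in an election can often decide its outcome. Since the work of Bartholdi, Tovey, and Trick~\cite{BTT92}, voting rules have been compared by how hard it is to compute such an intervention. The agent can usually add or delete only a few votes or candidates, so the parameterized complexity with respect to this budget is of particular interest.

Sequential rules, which are common in parliaments, examine the candidates in the order of an agenda. The \emph{two-stage majoritarian rule} (TSMR) of Horan and Sprumont~\cite{HS22} discards every candidate who loses a majority comparison to an earlier one, and elects the last of the others. Yang~\cite{Yang23} studied constructive and destructive control (CC, DC) of TSMR by adding or deleting (A, D) votes or candidates (V, C). Three of these eight problems are polynomial-time solvable. The other five, CCAV, CCDV, DCAV, DCDV, and CCAC, were shown to be \W{2}-hard by reductions from a domination problem, from which logarithmic inapproximability bounds were also derived. To our knowledge, these are the strongest bounds known for TSMR.

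These results do not say whether the five problems are equally hard, or whether a controller gains from exceeding the budget. We answer both questions. Below, $k$ is the budget, $n$ is the number of votes, and $p$ is the distinguished candidate.

\begin{enumerate}
\item[(1)] Our main result is that CCAV and CCDV are \W{3}-complete with respect to~$k$ (Theorem~\ref{thm-main}). In contrast, DCAV, DCDV, and CCAC are \W{2}-complete, and so are CCAV and CCDV when $p$ is last in the agenda. Hence these two groups of problems differ in complexity unless $\W{2}=\W{3}$.

\item[(2)] The \W{3}-hardness holds for distinguishing instances with a solution of size $k$ from instances with no solution at all. Thus, unless $\fpt=\W{3}$, no \fpt-time algorithm approximates CCAV or CCDV within any ratio.

\item[(3)] With respect to $n-k$, the number of votes that must remain, we strengthen the \W{2}-hardness of CCDV and DCDV to \np-hardness for constant values. For DCDV, the threshold lies exactly between two and three.

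\item[(4)] CCAC is polynomial-time solvable for $n\le 2$, and it is \W{1}-complete with respect to $k+n$, with hardness for every fixed $n\geq 3$. Up to a factor of three, approximating it is equivalent to approximating \prob{Directed Steiner Tree}, already for three votes.

\item[(5)] For complete agendas, \prob{Possible Winner} is polynomial-time solvable with one undetermined pair per vote and \np-complete with two. Hardness was previously known for four.
\end{enumerate}

Table~\ref{tab-results} sets the old and new classifications side by side.

\begin{table}[ht!]
\caption{The hard problems for TSMR. The second column is the position of $p$ in the agenda. The suffixes ``h'' and ``c'' mean hard and complete, and parameters are in parentheses. Moreover, $n_{\rm rg}$ counts the registered votes, and $u$ bounds the number of undetermined pairs per vote. The last row concerns complete agendas.}
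\label{tab-results}
\begin{center}\footnotesize
\begin{tabular}{llll}\toprule
problem & $p$ & Yang~\cite{Yang23} & this paper\\ \midrule
CCAV & first & \W{2}-h ($k+n_{\rm rg}$) & \W{3}-c ($k$), even if $n_{\rm rg}=1$ (Thm.~\ref{thm-main})\\
 & last & \W{2}-h ($k+n_{\rm rg}$) & \W{2}-c ($k$), even if $n_{\rm rg}=1$ (Thm.~\ref{thm-last})\\ \midrule
CCDV & first & \W{2}-h ($k$; $n-k$) & \W{3}-c ($k$); \np-c for fixed $n-k\ge 0$ (Thms.~\ref{thm-main}, \ref{thm-cc-dual})\\
 & last & \W{2}-h ($k$; $n-k$) & \W{2}-c ($k$); \np-c for fixed $n-k\ge 1$ (Thms.~\ref{thm-last}, \ref{thm-cc-dual})\\ \midrule
CCAC & first & \W{2}-h ($k$) & \W{2}-c ($k$); \W{1}-c ($k+n$), even if $n=3$;\\
 & & & \poly{} for $n\le2$ (Thms.~\ref{thm-ccac-in}, \ref{thm-ccac-few})\\ \midrule
DCAV & first & \W{2}-h ($k+n_{\rm rg}$) & \W{2}-c ($k$), even if $n_{\rm rg}=3$ (Thm.~\ref{thm-dc})\\ \midrule
DCDV & first & \W{2}-h ($k$; $n-k$) & \W{2}-c ($k$); \np-c for fixed $n-k\ge3$;\\
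 & & & \poly{} for $n-k\le2$ (Thms.~\ref{thm-dc}, \ref{thm-dc-dual})\\ \midrule
\prob{Poss.\ Winner} & first & \np-h for $u=4$ & \np-c for $u=2$; \poly{} for $u=1$ (Thm.~\ref{thm-pw})\\ \bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Related Works}
Destructive control goes back to Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07}. For the amendment and successive rules, Bredereck et al.~\cite{BCNW17} treated agenda control, manipulation, and possible winners, and Yang~\cite{Yang25} treated the eight control problems.

When $p$ is last, constructive control for TSMR amounts to making $p$ a weak Condorcet winner, and our results for this case have close precedents. Liu et al.~\cite{Liu09} proved parameterized hardness of voter control for the Condorcet rule. Betzler, Guo, and Niedermeier~\cite{BGN10} proved that computing Young scores is \W{2}-complete with respect to the number of deleted votes. Caragiannis et al.~\cite{Car12} showed that Young scores are \np-hard to approximate within any factor, and Bui et al.~\cite{Bui25} showed that constructive voter control for the Condorcet rule is \np-complete with an unlimited budget. We follow the last two papers in deriving inapproximability from the hardness of finding any solution. These works do not yield \W{3}-hardness or our destructive results; indeed, destructive voter control for the Condorcet rule is in~\poly~\cite{HHR07}. Few natural \W{3}-complete problems are known; see~\cite{BFS22} for one from database theory.

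Candidate control with few voters was studied for several classical rules by Chen et al.~\cite{CFNT17}. Our constructions repeatedly use pairs of votes that cancel outside prescribed blocks. This device is due to McGarvey~\cite{McG53} and was developed for a constant number of voters by Bachmeier et al.~\cite{Bac19}. Possible winners with few undetermined pairs per vote were studied by Xia and Conitzer~\cite{XC11}.

\subsection{Organization}
Section~\ref{sec-pre} fixes the notation and states the known results that we use. Section~\ref{sec-control} classifies the control problems, first the constructive and then the destructive ones. Section~\ref{sec-pw} deals with possible winners and Section~\ref{sec-approx} with approximation. Section~\ref{sec-con} lists some open questions.

\section{Preliminaries}\label{sec-pre}
We write $[i]=\{1,\dots,i\}$. For background on parameterized complexity, see~\cite{DF99,FG06}. An \emph{arborescence} is a rooted tree whose arcs point away from the root.

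\subsection{Elections and TSMR}
An election $(C,V)$ consists of a set $C$ of candidates and a collection $V$ of votes, which are linear orders on~$C$. Votes are written from best to worst, and equal votes of different voters are regarded as different objects. For $U\subseteq V$, the \emph{margin} $\mu_U(a,b)$ is the number of votes in $U$ ranking $a$ before $b$, minus the number ranking $b$ before~$a$. We say that $a$ \emph{beats} $b$ if this margin is positive. A \emph{weak Condorcet winner} is a candidate whom nobody beats.

An agenda $\rhd$ is another linear order on~$C$. If $a\rhd b$, then $a$ is a \emph{predecessor} of $b$ and $b$ is a \emph{successor} of~$a$. We say that $a$ \emph{eliminates} $b$ if $a\rhd b$ and $a$ beats~$b$, whether or not $a$ is itself eliminated. The TSMR winner is the last candidate in the agenda who is not eliminated. As in~\cite{Yang23}, the number of votes may be even. If there are no votes, nobody is eliminated. We use the following observation throughout.

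\begin{observation}\label{obs}
A candidate $p$ wins if and only if $p$ is not eliminated and every successor of $p$ is eliminated.
\end{observation}

\subsection{Problem Formulations}
All voting problems in this paper refer to TSMR. An instance of a control problem contains an election $(C,V)$ of \emph{registered} candidates and votes, a candidate $p\in C$, an agenda, and a budget~$k$. In CCAV and DCAV, votes may be added from a given collection $W$ of unregistered votes. In CCDV and DCDV, votes of $V$ may be deleted. In CCAC, candidates may be added from a given set $D$; here the votes and the agenda are given on $C\cup D$ and are restricted to the candidates present. A \emph{solution} is a set of added or deleted objects, of any size, after which $p$ wins (CC) or does not win (DC). The question is whether there is a solution of size at most~$k$. We let $m$ and $n$ be the total numbers of candidates and votes.

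The \emph{gap version} of a voter control problem asks to distinguish instances with a solution of size at most $k$ from instances with no solution. In some deletion problems, deleting almost all votes is trivially a solution. For these we use the \emph{$\ell$-gap version}: given an instance with $n-k\ge\ell$, distinguish the case that there is a solution of size at most $k$ from the case that no solution leaves $\ell$ or more votes. Hardness of either version implies hardness of the ordinary problem.

Our reductions for voter control start from two problems.

\EP{Avoiding Set}
{A set $X$, nonempty families $\mathcal F_1,\mathcal F_2,\dots$ of subsets of $X$, and an integer $\kappa\in[|X|]$.}
{Is there $S\subseteq X$ with $|S|=\kappa$ such that each $\mathcal F_j$ has a member disjoint from $S$?}

\EP{Hitting Set}
{A set $X$, subsets $F_1,F_2,\dots$ of $X$, and an integer $\kappa\in[|X|]$.}
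{Is there $S\subseteq X$ with $|S|=\kappa$ that intersects each $F_j$?}

\prob{Avoiding Set} is the weighted satisfiability problem for the antimonotone formulas $\bigwedge_j\bigvee_{F\in\mathcal F_j}\bigwedge_{e\in F}\neg e$. With respect to $\kappa$ it is \W{3}-complete, and \prob{Hitting Set} is \W{2}-complete (see~\cite{DF99} and \cite[Chapter~7]{FG06}). Both are \np-hard; the former contains \prob{Independent Set}, with a family $\{\{a\},\{b\}\}$ for each edge $\{a,b\}$.

\subsection{Remarks}
The control and possible winner problems are plainly in \np, and we do not repeat this in the proofs. Hardness results with $p$ first extend to $p$ in any fixed position $i$: add $i-1$ candidates at the start of the agenda and at the end of every vote.

For membership in the W-hierarchy we use model checking. A first-order sentence is in $\Sigma_{t,1}$ if it consists of a block of existential quantifiers, then $t-1$ single quantifiers $\forall,\exists,\forall,\dots$, and then a quantifier-free formula.

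\begin{lemma}[Flum and Grohe~\cite{FG05}]\label{lem-fg}
For every $t\ge1$, deciding whether a finite relational structure satisfies a $\Sigma_{t,1}$-sentence is in \W{$t$} with respect to the length of the sentence. The vocabulary is part of the input, and relations are given as lists of tuples.
\end{lemma}

\section{Control Problems}\label{sec-control}
To prove hardness of a gap version, we must know the outcome for \emph{every} subset of the votes. We achieve this by making the successful subsets correspond exactly to the vectors satisfying a system of inequalities.

A \emph{system} in the variables $x\in\{0,1\}^N$ is a conjunction of clauses. A clause is a disjunction of inequalities $a\cdot x>0$ with $a\in\{-1,0,1\}^N$. The system is \emph{simple} if each clause consists of one inequality.

\begin{lemma}\label{lem-system}
Given an instance of \prob{Avoiding Set}, we can construct the following two systems, each satisfiable if and only if the instance is a Yes-instance.
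\begin{enumerate}
\item[(a)] In polynomial time, a system in which every satisfying vector has exactly $2\kappa+1$ ones and has $x_1=1$.
\item[(b)] For any $L>|X|$, in time polynomial in $L$ and the input size, a system with $|X|+L$ variables in which every satisfying vector has exactly $\kappa$ zeros.
\end{enumerate}
The same holds for \prob{Hitting Set}, with simple systems.
\end{lemma}

\begin{proof}
In case (a), let $L=\kappa+1$. We take variables $x_1,\dots,x_L$, each with the clause $x_i>0$, and a variable $y_e$ for each $e\in X$. Since $x_1,\dots,x_L$ are forced to be~$1$, we can express inequalities in the $y_e$ with any integer constant of absolute value at most~$L$. Write $y(F)=\sum_{e\in F}y_e$.

For (a), let $y_e=1$ mean $e\in S$. Two clauses state $\kappa-1<y(X)<\kappa+1$. A set $F$ is disjoint from $S$ if and only if $y(F)<1$, and intersects $S$ if and only if $y(F)>0$.

For (b), let $y_e=0$ mean $e\in S$. Two clauses state $|X|-\kappa-1<y(X)<|X|-\kappa+1$. A set $F$ is disjoint from $S$ if and only if $y(F)>|F|-1$, and intersects $S$ if and only if $y(F)<|F|$.

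In both cases, each family $\mathcal F_j$ becomes one clause, and each set $F_j$ of a \prob{Hitting Set} instance becomes a clause with one inequality.
\end{proof}

Variable $x_i$ will be represented by two votes $v_i^{\delta}$, $\delta\in\{+1,-1\}$, abbreviated $v_i^+$ and~$v_i^-$. For a vector $x$, let $\Omega(x)=\{v_i^+,v_i^-: x_i=1\}$. For a set $U$ of votes, let $\Delta_i=|U\cap\{v_i^+\}|-|U\cap\{v_i^-\}|$. Define $\sigma_h(i)=-1$ if $i=h$ and $\sigma_h(i)=1$ otherwise. Then
\begin{equation}\label{eq-pairs}
\sum_{i=1}^N\sigma_h(i)\Delta_i=0\ \text{ for all } h\in\{0,\dots,N\}
\quad\Longleftrightarrow\quad \Delta_1=\dots=\Delta_N=0,
\end{equation}
because the sums for $0$ and for $h\geq1$ differ by $2\Delta_h$.

\subsection{Constructive Controls}
We begin with voter control when $p$ is first. The next lemma is the core of our main result.

\begin{lemma}\label{lem-first}
Given a system with $N$ variables, we can construct in polynomial time an election $(C,\Omega)$ with $\Omega=\{z\}\cup\{v_i^+,v_i^-:i\in[N]\}$ and an agenda starting with $p$, such that the following holds for every $U\subseteq\Omega$. Candidate $p$ wins $(C,U)$ if and only if $U=\{z\}\cup\Omega(x)$ for a satisfying vector~$x$.
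\end{lemma}

\begin{proof}
Let the system have $s$ clauses. The agenda lists four groups of candidates in the following order, with an arbitrary order inside each group:
\begin{itemize}
\item the candidate $p$;
\item a \emph{guard} $g_{h,\varepsilon}$ for each $h\in\{0,\dots,N\}$ and $\varepsilon\in\{+1,-1\}$;
\item a \emph{term} $t$ for each occurrence of an inequality $a_t\cdot x>0$ in a clause;
\item a candidate $r_j$ for each clause $j\in[s]$.
\end{itemize}
We specify a vote by assigning a level to each candidate. Higher levels are ranked first, and candidates on the same level are ranked in reverse agenda order. Thus, if $a\rhd b$, the vote ranks $a$ before $b$ exactly when $a$ has a strictly higher level. The levels are:
\[
\begin{array}{c|cccc}
 & p & g_{h,\varepsilon} & \text{term $t$ of clause $j$} & r_j\\ \hline
z & 1 & 0 & 0 & 2\\
v_i^\delta & 0 & -\delta\varepsilon\sigma_h(i) & 3j\delta+\eta(t,i,\delta) & 3j\delta
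\end{array}
\]
Here $\eta(t,i,\delta)=1$ if $a_{t,i}=1$, or if $a_{t,i}=0$ and $\delta=+1$. Otherwise $\eta(t,i,\delta)=0$.

Fix $U\subseteq\Omega$. As $p$ is first, it wins if and only if all other candidates are eliminated.

We first examine the guards. If a vote ranks a guard $g$ before a later guard $g'$, then the vote is not $z$, and $g'$ has level $-1$ in it. So the vote also ranks $p$ before~$g'$. Hence, if $g$ eliminates $g'$, then so does~$p$. It follows that a guard is eliminated if and only if $p$ beats it. With $\zeta=|U\cap\{z\}|$, we have
\[
\mu_U(p,g_{h,\varepsilon})=\zeta+\varepsilon\sum_{i=1}^N\sigma_h(i)\Delta_i .
\]
This integer is positive for both values of $\varepsilon$ exactly when $\zeta=1$ and the sum is zero. By~\eqref{eq-pairs}, all guards are eliminated if and only if $U=\{z\}\cup\Omega(x)$ for some $x\in\{0,1\}^N$.

Assume now that $U$ has this form. Let block $0$ consist of $p$ and the guards, and let block $j\in[s]$ consist of $r_j$ and the terms of clause~$j$. The vote $v_i^+$ ranks the blocks in the order $s,\dots,0$, and $v_i^-$ ranks them in the order $0,\dots,s$. Therefore $z$ decides every comparison between different blocks. In particular, $p$ eliminates all terms. Since $z$ ranks $r_j$ before all its predecessors, only a term $t$ of clause $j$ can eliminate~$r_j$. The votes $v_i^+$ and $v_i^-$ together contribute $2a_{t,i}$ to the margin of $t$ over $r_j$, so
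\[
\mu_U(t,r_j)=2\,a_t\cdot x-1 .
\]
This is positive if and only if $a_t\cdot x>0$. Thus $r_j$ is eliminated if and only if $x$ satisfies clause~$j$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm-main}
CCAV and CCDV are \W{3}-complete with respect to~$k$. Their gap versions are \np-hard and \W{3}-hard with respect to $k$, even when $p$ is first in the agenda and, for CCAV, only one vote is registered.
\end{theorem}

\begin{proof}
For hardness, take an instance of \prob{Avoiding Set}. For CCAV, apply Lemma~\ref{lem-first} to system~(a) of Lemma~\ref{lem-system}, register only $z$, and set $k=4\kappa+2$. For CCDV, apply it to system~(b) with $L=|X|+1$, and set $k=2\kappa$. In both cases the solutions correspond to the satisfying vectors, and each has size exactly~$k$. So a Yes-instance yields a solution of size $k$, and a No-instance yields no solution.

For membership, let $P$ consist of the votes that may be added (or deleted) and of $k$ blanks. For $w\in P$, let $e_w(a,b)\in\{-1,0,1\}$ be the change of the margin of $a$ over $b$ caused by adding (or deleting)~$w$; blanks cause no change. Consider the structure on $C\cup P$ with the relations $P$, $\{p\}$, $\rhd$, and
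\begin{align*}
E_\gamma&=\{(w,a,b): e_w(a,b)=\gamma\} &&(\gamma\in\{-1,0,1\}),\\
M_h&=\{(a,b):\mu_V(a,b)+h>0\} &&(-k\le h\le k).
\end{align*}
For distinct $w_1,\dots,w_k\in P$, the quantifier-free formula
\[
\elim(a,b)\;=\;a\rhd b\ \wedge\bigvee_{\gamma\in\{-1,0,1\}^k}\Big(M_{\gamma_1+\dots+\gamma_k}(a,b)\wedge\bigwedge_{i=1}^kE_{\gamma_i}(w_i,a,b)\Big)
\]
states that $a$ eliminates $b$ after these operations. Let $\theta$ be a quantifier-free formula stating that $w_1,\dots,w_k$ are distinct elements of $P$ and that the variable $p$ denotes the distinguished candidate. By Observation~\ref{obs}, a solution of size at most $k$ exists if and only if
\begin{equation}\label{eq-win}
\exists p\,\exists w_1\cdots\exists w_k\ \forall c\ \exists d\ \Big(\theta\wedge\neg\elim(c,p)\wedge\big(p\rhd c\rightarrow\elim(d,c)\big)\Big).
\end{equation}
This is a $\Sigma_{3,1}$-sentence depending only on $k$, so Lemma~\ref{lem-fg} applies.
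\end{proof}

Every successful election in this reduction has an odd number of votes, so the hardness does not rely on ties. It does rely on $p$ having many successors, as we show next. The following counterpart of Lemma~\ref{lem-first} will also serve for destructive control.

\begin{lemma}\label{lem-last}
Given a simple system with $N$ variables, we can construct in polynomial time an election $(C,\Omega)$ with $\Omega=\{v_i^+,v_i^-:i\in[N+1]\}$ and a candidate $q$, such that the following holds for every $U\subseteq\Omega$. Candidate $q$ is a weak Condorcet winner of $(C,U)$ if and only if $U=\emptyset$ or $U=\{v_{N+1}^+,v_{N+1}^-\}\cup\Omega(x)$ for a satisfying vector~$x$.
\end{lemma}

\begin{proof}
For any $f\colon\Omega\to\{+1,-1\}$, we can impose the condition $\sum_{v\in U}f(v)\ge0$. To do so, we create a candidate ranked after $q$ in the votes with $f(v)=1$ and before $q$ in the others.

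First impose it for $f(v_i^\delta)=\delta\varepsilon\sigma_h(i)$, for all $h\in\{0,\dots,N+1\}$ and $\varepsilon\in\{+1,-1\}$. By~\eqref{eq-pairs} with $N+1$ in place of $N$, these conditions say that $U=\Omega(x')$ for some $x'=(x,x_{N+1})\in\{0,1\}^{N+1}$. An inequality $b\cdot x'\ge0$ with $b\in\{-1,0,1\}^{N+1}$ can then be imposed by choosing $f$ with $f(v_i^+)+f(v_i^-)=2b_i$. We impose $x_{N+1}-x_i\ge0$ for each $i\in[N]$, and $a\cdot x-x_{N+1}\ge0$ for each inequality $a\cdot x>0$ of the system. If $x_{N+1}=0$, these hold exactly when $x=0$. If $x_{N+1}=1$, they hold exactly when $x$ satisfies the system.
\end{proof}

\begin{theorem}\label{thm-last}
CCAV and CCDV are \W{2}-complete with respect to $k$ plus the number of successors of~$p$. When $p$ is last in the agenda, the gap version of CCAV with one registered vote and the $1$-gap version of CCDV are \np-hard and \W{2}-hard with respect to~$k$.
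\end{theorem}

\begin{proof}
If $p$ has $s$ successors, we can choose their eliminators in advance. In~\eqref{eq-win}, drop $\exists d$, add $\exists d_1\cdots\exists d_s$ to the first block, and replace $\elim(d,c)$ by $\bigvee_{j}\elim(d_j,c)$. The result is in $\Sigma_{2,1}$.

For hardness, start from \prob{Hitting Set}, apply Lemmas~\ref{lem-system} and~\ref{lem-last}, and put $p=q$ last in the agenda. Then $p$ wins exactly when it is a weak Condorcet winner. For CCAV, use system~(a), register only $v_{N+1}^+$, and set $k=4\kappa+3$. For CCDV, use system~(b) with $L=|X|+1$, and set $k=2\kappa<n$. In both cases, the solutions resulting in at least one vote correspond to the satisfying vectors and have size exactly~$k$.
\end{proof}

The same elections settle the dual parameter $n-k$.

\begin{theorem}\label{thm-cc-dual}
Let $\ell\ge0$ be fixed. Restricted to $n-k=\ell$, CCDV is \np-complete when $p$ is first in the agenda. When $p$ is last, it is \np-complete if $\ell\ge1$ and trivial if $\ell=0$.
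\end{theorem}

\begin{proof}
Use the reductions of Theorems~\ref{thm-main} and~\ref{thm-last} with $L=|X|+\ell+1$, and change the budget to $n-\ell$. A satisfying vector gives a solution leaving at least $2L\geq\ell$ votes. If no vector is satisfying, there is no solution when $p$ is first, and the only solution when $p$ is last deletes all votes. Finally, deleting all votes always makes the last candidate win.
\end{proof}

We proceed to CCAC. Whether $a$ eliminates $b$ does not depend on which other candidates are present, which permits the following preprocessing. If a registered candidate eliminates $p$, there is no solution. Otherwise, we discard the unregistered candidates who eliminate~$p$. Call a candidate \emph{exposed} if it is a successor of $p$ and no registered candidate eliminates it. Let $T$ be the set of exposed registered candidates. Then:
\begin{equation}\label{eq-ccac}
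\parbox{0.85\textwidth}{$D'\subseteq D$ is a solution if and only if every member of $T$, and every exposed member of $D'$, is eliminated by a member of $D'$.}
\end{equation}

\begin{theorem}\label{thm-ccac-in}
CCAC is \W{2}-complete with respect to $k$, and is in \W{1} with respect to $k+n$.
\end{theorem}

\begin{proof}
The \W{2}-hardness is due to Yang~\cite{Yang23}. For membership, we may assume $T\ne\emptyset$ and $k\ge1$, and we write $D'=\{d_1,\dots,d_k\}$ with repetitions allowed. Take a structure with relations for $D$, $T$, exposure, and elimination. The requirement in~\eqref{eq-ccac} on members of $D'$ is quantifier-free, and the requirement on $T$ needs one universal quantifier. This gives membership in~\W{2}.

For the parameter $k+n$, we remove the universal quantifier. Let $<_0$ be the agenda and $<_1,\dots,<_n$ the votes, where $a<_hb$ means that $a$ comes before~$b$. Append a new element $\top$ to each order, and let $\nu=n+1$. For $e=(e_0,\dots,e_n)\in(D'\cup\{\top\})^\nu$, define
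\[
Q(e)=\{c\in T: c<_he_h\text{ for all }h\}.
\]
Call $e$ \emph{free} if there is no $d\in D'$ such that $d<_0e_0$ and $d<_he_h$ for more than $n/2$ indices $h\in[n]$.

We claim that every member of $T$ is eliminated by a member of $D'$ if and only if $Q(e)=\emptyset$ for all free~$e$. If $d\in D'$ eliminates some $c\in Q(e)$, then $d$ shows that $e$ is not free. Conversely, suppose that no member of $D'$ eliminates $c\in T$. Let $e_h$ be the first element of $D'\cup\{\top\}$ after $c$ in~$<_h$. Since $c\notin D'$, each $d\in D'$ satisfies $d<_he_h$ if and only if $d<_hc$. So $e$ is free and $c\in Q(e)$. This proves the claim.

Freeness is quantifier-free in the orders. To test whether $Q(e)$ is empty, we use a standard idea from range searching (cf.~\cite{BM80}). Let $\beta=\lceil(m+1)^{1/\nu}\rceil$, so that $m+1\le\beta^\nu\le2^\nu(m+1)$. Write the position $\pi_h(c)\in\{0,\dots,m\}$ of $c$ in $<_h$ with $\nu$ digits in base~$\beta$. Say that a position is \emph{under} a digit string $w$ of length $j\in[\nu]$ if it agrees with $w$ in the first $j-1$ digits and is smaller in digit~$j$. A position is smaller than another if and only if it is under one of the latter's $\nu$ nonempty prefixes. Define
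\[
K=\{(w_0,\dots,w_n):\text{ some $c\in T$ has $\pi_h(c)$ under $w_h$ for all $h$}\}.
\]
A position is under at most $\nu\beta$ strings. Hence $K$ can be listed by generating at most $m(\nu\beta)^\nu\le(2\nu)^\nu m(m+1)$ tuples. Moreover, $Q(e)$ is empty if and only if $K$ contains none of the $\nu^\nu$ tuples in which each $w_h$ is a nonempty prefix of $\pi_h(e_h)$.

Extend the structure by $\top$ and the at most $\nu\beta^\nu$ digit strings. Add the relations $\{\top\}$, $<_0,\dots,<_n$, and $K$, and for all $h$ and $j$ the relation linking each $c$ to the prefix of $\pi_h(c)$ of length~$j$. This takes \fpt-time. Now quantify existentially over $d_1,\dots,d_k,\top$ and their $(k+1)\nu^2$ prefixes. By the claim, \eqref{eq-ccac} becomes a quantifier-free formula that depends only on $k$ and~$n$. Lemma~\ref{lem-fg} with $t=1$ completes the proof.
\end{proof}

For the lower bounds, we pass through the following problem.

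\EP{Interval Arborescence}
{An acyclic digraph $H$ with a topological order $u_1,\dots,u_N$, a set $\mathcal I$ of intervals $[a,b]\subseteq[N]$, and an integer $t$.}
{Does $H$ contain a \emph{feasible} arborescence with at most $t$ arcs, that is, one that is rooted at $u_1$ and contains, for each $I\in\mathcal I$, a vertex $u_i$ with $i\in I$?}

\begin{lemma}\label{lem-three}
Fix $n\ge3$. From $H$ and $\mathcal I$ we can construct in polynomial time an instance of CCAC with $n$ votes, $|\mathcal I|+1$ registered candidates, and $p$ first in the agenda, with the following properties. A feasible arborescence with $t$ arcs yields a solution of size~$2t$. A solution $D'$ yields, in polynomial time, a feasible arborescence with at most $|D'|/2$ arcs.
\end{lemma}

\begin{proof}
Let first $n=3$. The candidates are the vertices, the arcs, and the intervals. Only $p=u_1$ and the intervals are registered. Let $\In_i$ be the set of arcs entering $u_i$. The agenda is
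\[
u_1,\ \In_2,\ u_2,\ \dots,\ \In_N,\ u_N,\ \mathcal I,
\]
with arbitrary orders inside the sets. Let the block $B_i$ consist of $u_i$, followed by the arcs leaving $u_i$ in reverse agenda order. Let $\mathcal L_i$ and $\mathcal R_i$ list the intervals with left end $i$ and right end $i$, respectively. The votes are:
\begin{enumerate}
\item[(1)] the reverse of the agenda, with each $u_i$ moved to just after $\In_i$;
\item[(2)] $B_1\ \mathcal R_1\ B_2\ \mathcal R_2\ \cdots\ B_N\ \mathcal R_N$;
\item[(3)] $B_N\ \mathcal L_N\ B_{N-1}\ \mathcal L_{N-1}\ \cdots\ B_1\ \mathcal L_1$.
\end{enumerate}
For $c\rhd c'$, vote~(1) ranks $c$ before $c'$ exactly when $c$ is an arc entering the vertex~$c'$. This vote decides all comparisons between different blocks. Inside a block, votes (2) and~(3) agree and decide. Hence the eliminators of a vertex are exactly the arcs entering it, and the only eliminator of an arc is its tail. A predecessor $c$ of an interval $[a,b]$ eliminates it if and only if both (2) and~(3) rank $c$ before it. For $c\in B_i$, this means $a\le i\le b$. For an interval $c$, it implies $c\subseteq[a,b]$.

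$(\Rightarrow)$ Given a feasible arborescence with $t$ arcs, add its arcs and its $t$ nonroot vertices. Then all candidates other than $p$ are eliminated.

$(\Leftarrow)$ Let $D'$ be a solution. Each vertex in $D'$ has an entering arc in $D'$, and each arc in $D'$ has its tail in $D'\cup\{p\}$. Choose one entering arc for each vertex in~$D'$. As $H$ is acyclic, this gives an arborescence that spans $p$ and the vertices in $D'$ and has at most $|D'|/2$ arcs. We show by induction along the agenda that it meets each interval~$I$. If $I$ is eliminated by a member of some $B_i$, then $i\in I$ and $u_i$ is in the arborescence. Otherwise $I$ is eliminated by an earlier interval contained in $I$, and the induction hypothesis applies.

For $n=4$, add the agenda as a vote. For $c\rhd c'$, this raises the odd margin of $c$ over $c'$ by one, so the elimination relation is unchanged. For larger $n$, add pairs of opposite votes to the election with three or four votes.
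\end{proof}

The hardness proof below checks consistency by means of intervals, in the spirit of the reductions in~\cite{BM16,FHRV09}.

\begin{theorem}\label{thm-ccac-few}
CCAC is polynomial-time solvable for $n\le2$. For every fixed $n\ge3$, it is \np-complete and \W{1}-complete with respect to $k$, even when $p$ is first in the agenda.
\end{theorem}

\begin{proof}
The case $n=0$ is trivial, and a single vote can be duplicated. So let $n=2$. Then beating and eliminating are transitive. If a solution contains a successor $d$ of $p$, some candidate present eliminates $d$, and hence everyone whom $d$ eliminates. So $d$ can be dropped, and we need only add predecessors of~$p$. These precede all of~$T$.

Let $T'$ consist of the members of $T$ not beaten by a member of~$T$. By~\eqref{eq-ccac} and transitivity, a set $D'$ of predecessors of $p$ is a solution if and only if each member of $T'$ is beaten by a member of~$D'$. The two votes order $T'$ oppositely, so each candidate beats a contiguous segment of~$T'$. Covering a sequence by the fewest given segments is solved by the usual greedy algorithm.

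For $n\ge3$, by Theorem~\ref{thm-ccac-in} and Lemma~\ref{lem-three}, it suffices to show that \prob{Interval Arborescence} is \np-hard and \W{1}-hard with respect to~$t$. We reduce from \prob{Multicolored Clique}, which is \np-hard and \W{1}-hard with respect to the number $\kappa$ of parts~\cite{FHRV09}. We are given a graph $G$ with parts $X_i=\{(i,x):x\in[s]\}$, $i\in[\kappa]$, and seek a clique with one vertex in each part. We may assume that the set $E_{ij}$ of edges between $X_i$ and $X_j$ is nonempty for all $i\neq j$, and that there are no other edges.

The vertices of $H$ are a root, the vertices and edges of $G$, and a \emph{track} $(i,j,1),\dots,(i,j,3s)$ for each ordered pair $i\ne j$. The arcs lead
\begin{itemize}
\item from the root to all vertices and edges of $G$;
\item from $(i,x)$ to $(i,j,x)$ and $(i,j,2s+x)$, for all $j\ne i$; and
\item from each edge $\{(i,x),(j,y)\}$ to $(i,j,s+x)$ and $(j,i,s+y)$.
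\end{itemize}
The topological order lists the root, the sets $X_i$, the sets $E_{ij}$, and the tracks, each consecutively. The intervals are the sets $X_i$, the sets $E_{ij}$, and all runs of $s$ consecutive vertices within a track. Let $t=\kappa+\binom\kappa2+3\kappa(\kappa-1)$.

$(\Rightarrow)$ Given a clique $\{(i,x_i):i\in[\kappa]\}$, take the root, the vertices and edges of the clique, and their outneighbors in the tracks. This gives an arborescence with $t$ arcs. In track $(i,j)$ it contains the positions $x_i$, $s+x_i$, and $2s+x_i$, which meet every run of length~$s$.

$(\Leftarrow)$ The sets $X_i$, the sets $E_{ij}$, and the thirds of the tracks are $t$ disjoint intervals that avoid the root. So a feasible arborescence with at most $t$ arcs contains exactly one vertex of each. Let $(i,x_i)$ be its vertex in~$X_i$. Every track vertex needs a parent, so its positions in track $(i,j)$ are $x_i$, $s+y$, and $2s+x_i$ for some $y\in[s]$. Consecutive positions differ by at most $s$, since all runs of length $s$ are met. Hence $y=x_i$. The parent of $(i,j,s+x_i)$ is the chosen edge of $E_{ij}$, which therefore contains $(i,x_i)$. By symmetry it also contains $(j,x_j)$. So the chosen vertices form a clique.
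\end{proof}

\subsection{Destructive Controls}
A destructive controller succeeds as soon as any successor of $p$ escapes elimination. To make one candidate $q$ the only threat, we must keep all others eliminated in almost every subelection. We do this with a chain of copies in which each step is opposed by a single vote, as in the classical cyclic profile behind Condorcet's paradox.

\begin{lemma}\label{lem-chain}
Given an election $(C,\Omega)$ and $q\in C$, we can construct in polynomial time an election with one vote $v'$ for each $v\in\Omega$, and an agenda starting with a new candidate $p$, such that the following holds for every $U\subseteq\Omega$ with $|U|\ge3$. Candidate $p$ does not win with the votes $\{v':v\in U\}$ if and only if $q$ is a weak Condorcet winner of $(C,U)$.
\end{lemma}

\begin{proof}
Let $\Omega=\{v_1,\dots,v_n\}$. Replace each $c\in C\setminus\{q\}$ by copies $c^0,\dots,c^n$. The agenda lists $p$, then $c^0,\dots,c^n$ for each $c$ in turn, and finally~$q$. The vote $v_i'$ has three consecutive parts:
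\begin{itemize}
\item the vote $v_i$, with each $c\neq q$ replaced by $c^i\ c^{i+1}\cdots c^n$;
\item the candidate $p$;
\item the sequence $c^0\ c^1\cdots c^{i-1}$, for each $c\neq q$ in turn.
\end{itemize}
Every vote ranks $p$ before~$c^0$. For $j\in[n]$, every vote except $v_j'$ ranks $c^{j-1}$ before~$c^j$. So any three or more votes eliminate all copies, and $p$ fails to win exactly when $q$ is not eliminated.

Every vote ranks $q$ before~$p$. If $v_i'$ ranks $c^j$ before $q$, then $v_i$ ranks $c$ before $q$, and for $j=n$ the converse holds too. Hence $q$ is eliminated if and only if some $c$ beats $q$ in $(C,U)$.
\end{proof}

\begin{theorem}\label{thm-dc}
DCAV and DCDV are \W{2}-complete with respect to~$k$. When $p$ is first in the agenda, the gap version of DCAV with three registered votes and the $3$-gap version of DCDV are \np-hard and \W{2}-hard with respect to~$k$.
\end{theorem}

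\begin{proof}
In the notation of the proof of Theorem~\ref{thm-main}, a solution of size at most $k$ exists if and only if the following $\Sigma_{2,1}$-sentence holds:
\[
\exists p\,\exists w_1\cdots\exists w_k\,\exists c\ \forall d\ \Big(\theta\wedge\big(\elim(c,p)\vee(p\rhd c\wedge\neg\elim(d,c))\big)\Big).
\]

For hardness, start from \prob{Hitting Set} and apply Lemmas~\ref{lem-system}, \ref{lem-last}, and~\ref{lem-chain} in turn, keeping the names of the votes. For $|U|\ge3$, candidate $p$ fails to win if and only if $U=\{v_{N+1}^+,v_{N+1}^-\}\cup\Omega(x)$ for a satisfying vector~$x$.

For DCAV, use system~(a), register $v_{N+1}^+$, $v_{N+1}^-$, and $v_1^+$, and set $k=4\kappa+1$. Every satisfying vector has $x_1=1$, so the solutions correspond to the satisfying vectors and have size~$k$. For DCDV, use system~(b) with $L=|X|+1$, and set $k=2\kappa$. Then $n-k\ge2L+2>3$, and the solutions that leave at least three votes correspond to the satisfying vectors and have size~$k$.
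\end{proof}

The number three in the $3$-gap version cannot be lowered unless $\poly=\np$.

\begin{theorem}\label{thm-dc-dual}
Let $\ell\geq0$ be fixed. Restricted to $n-k=\ell$, DCDV is polynomial-time solvable if $\ell\le2$. If $\ell\ge3$, it is \np-complete, even when $p$ is first in the agenda.
\end{theorem}

\begin{proof}
For $\ell\ge3$, use the reduction of Theorem~\ref{thm-dc} with $L=|X|+\ell$ and budget $n-\ell$. A satisfying vector gives a solution leaving more than $2L\geq\ell$ votes. If no vector is satisfying, no solution leaves three or more votes.

For $\ell\le2$, we test all $U\subseteq V$ with $\ell\le|U|\le2$. To see that this suffices, suppose that $p$ fails to win with a set $U$ of at least three votes. A candidate who beats all others wins, so some candidate is ranked before $p$ by at least half of $U$, and hence by two votes. Keep only these two votes, and let $c$ be the earliest candidate in the agenda who now beats~$p$. If $c\rhd p$, then $p$ is eliminated. Otherwise, $c$ is a successor of $p$. It is not eliminated, because with two votes beating is transitive, and an eliminator of $c$ would be an earlier candidate beating~$p$. In both cases $p$ does not win.
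\end{proof}

\section{Possible Winners}\label{sec-pw}
In \prob{Possible Winner}, the votes are partial orders, and we ask whether they can be extended to linear orders so that $p$ wins. We consider complete (that is, linear) agendas. A pair of candidates is \emph{undetermined} in a vote if the vote does not compare them.

\begin{theorem}\label{thm-pw}
For complete agendas, \prob{Possible Winner} is polynomial-time solvable if each vote has at most one undetermined pair. It is \np-complete if each vote has at most two, even when $p$ is first in the agenda.
\end{theorem}

\begin{proof}
If a vote has one undetermined pair, both orientations of the pair give linear orders. Orient it in favor of $p$ if it contains $p$, and otherwise in favor of the candidate who is earlier in the agenda. Switching a vote to this orientation creates no eliminator of $p$ and removes no eliminator of a successor of~$p$. So it suffices to test this one completion.

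For hardness, take a CNF formula. The agenda lists $p$, a candidate for each literal, a candidate $c_x$ for each variable $x$, and a candidate for each clause, in this order. For each occurrence of a literal $l$ of $x$ in a clause $K$, create a partial vote whose top three candidates are $K$, the negated literal $\bar l$, and~$c_x$. It ranks $K$ before $\bar l$, and only the pairs $\{c_x,K\}$ and $\{c_x,\bar l\}$ are undetermined. Call its completion starting with $K\ \bar l\ c_x$ the \emph{default}, and add the reverse of the default as a complete vote.

Next, for each literal $l$ of each variable $x$, raise the margins of $p$ over $l$ and of $l$ over $c_x$ by two. As in~\cite{McG53}, the votes $a\ b\ \overrightarrow{Y}$ and $\overleftarrow{Y}\ a\ b$, where $Y$ contains the other candidates, raise the margin of $a$ over $b$ by two and affect no other pair. In any completion:
\begin{itemize}
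\item $p$ eliminates all literals;
\item $\bar l$ eliminates $c_x$ if and only if no vote for an occurrence of $l$ ranks $c_x$ before~$\bar l$;
\item $c_x$ eliminates $K$ if and only if some vote for an occurrence of a literal of $x$ in $K$ ranks $c_x$ before $K$; and
\item all other pairs are tied.
\end{itemize}

$(\Rightarrow)$ Given a satisfying assignment, complete the votes for true literals $l$ as $c_x\ K\ \bar l$, and use the default for the others. Then each clause is eliminated, and each $c_x$ is eliminated by its true literal. So $p$ wins.

$(\Leftarrow)$ Suppose that $p$ wins a completion. For each $x$, choose a literal that eliminates $c_x$ and make it true. Each clause $K$ contains a literal $l$, of some variable $x$, whose vote ranks $c_x$ before $K$ and hence before~$\bar l$. Then $\bar l$ does not eliminate $c_x$, so $l$ is true.
\end{proof}

\section{Bounds for Approximation Algorithms}\label{sec-approx}
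We now seek solutions of approximately minimum size. The lower bounds given in~\cite{Yang23} are $(1-\epsilon)\ln m$ for voter control and $(1-\epsilon)\ln m_{\rm r}$ for CCAC, where $m_{\rm r}=|C|$.

\subsection{Voter Control}
\begin{corollary}\label{cor-votes}
Consider the task of finding a solution of any size, given an instance that has one of size at most~$k$.
\begin{enumerate}
\item[(a)] For CCAV and CCDV with $p$ first, this is impossible in polynomial time unless $\poly=\np$, and in \fpt-time with respect to $k$ unless $\fpt=\W{3}$.
\item[(b)] For CCAV with $p$ last and DCAV with $p$ first, the same holds with \W{2} in place of~\W{3}.
\end{enumerate}
Moreover, CCDV with $p$ last and DCDV with $p$ first have polynomial-time $n$-approximations, but no polynomial-time $n^{1-\epsilon}$-approximation for any fixed $\epsilon\in(0,1)$ unless $\poly=\np$.
\end{corollary}

\begin{proof}
Running an algorithm as in (a) or (b) up to its time bound and checking its output would decide the gap version. So Theorems~\ref{thm-main}, \ref{thm-last}, and~\ref{thm-dc} apply.

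In the last two problems, deleting all votes is a solution whenever there is one. Doing so unless the empty set is a solution gives ratio~$n$. For the lower bound, use the reductions of Theorems~\ref{thm-last} and~\ref{thm-dc} with $L=(4|X|)^{\lceil1/\epsilon\rceil}$. The optimum is at most $2|X|$ for Yes-instances and at least $n-2$ for No-instances, and $2|X|\,n^{1-\epsilon}\le n/2<n-2$.
\end{proof}

\subsection{Candidate Control}
In \prob{Directed Steiner Tree} (DST), we are given a digraph on $N$ vertices with nonnegative arc costs, a root, and $\tau$ terminals. We seek a cheapest arborescence from the root that contains all terminals.

\begin{theorem}\label{thm-dst}
Approximating CCAC within ratio $\alpha$ reduces in polynomial time to approximating DST with $\tau<m_{\rm r}$ within ratio~$\alpha$. Conversely, approximating DST within ratio $3\alpha$ reduces in polynomial time to approximating, within ratio $\alpha$, polynomially many instances of CCAC with three votes, $p$ first in the agenda, $m_{\rm r}=\tau+1$, and $m=N^{O(1)}$.
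\end{theorem}

\begin{proof}
Given a preprocessed instance of CCAC, form a digraph on $D\cup T$ and a new root. It has an arc from the root to each unexposed member of $D$, and an arc from each $d\in D$ to each member of $D\cup T$ whom $d$ eliminates. Arcs entering $D$ cost~$1$, the other arcs cost~$0$, and the terminals are~$T$. The digraph is acyclic. So by~\eqref{eq-ccac}, $D'$ is a solution if and only if some arborescence from the root has exactly $D'\cup T$ as its other vertices. Its cost is~$|D'|$.

Conversely, take a DST instance with optimum $\mathrm{opt}$. We may assume $\mathrm{opt}>0$, since the other case is a reachability test. By trying all positive arc costs and keeping the best result, we may assume that we know the largest arc cost $M$ in some optimal solution. Delete all arcs of cost above $M$, and replace each remaining arc of cost $w$ by a path of $\lfloor wN/M\rfloor+1$ arcs. The resulting digraph $G'$ has $N'=N^{O(1)}$ vertices.

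Let $H$ have a vertex $(u,i)$ for each vertex $u$ of $G'$ and $0\le i<N'$, and an arc from $(u,i)$ to $(u',i+1)$ whenever $(u,u')$ is an arc of~$G'$. For each terminal, add a sink with arcs from all copies of that terminal, and make the sink a singleton interval. Choose a topological order that starts with the copy of the root in layer~$0$.

Subdivide an optimal arborescence and place each of its vertices in the layer given by its depth. Together with the sinks, this gives a feasible arborescence of $H$ with at most $(N/M)\,\mathrm{opt}+2N\le3(N/M)\,\mathrm{opt}$ arcs. In the other direction, a feasible arborescence with $t$ arcs projects to at most $t$ arcs of $G'$ that connect the root to all terminals. The original arcs whose paths are fully used also do so, and they cost at most $tM/N$ in total. Lemma~\ref{lem-three} preserves approximation ratios, which completes the proof.
\end{proof}

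For every fixed $\epsilon>0$, DST has a polynomial-time $O(\tau^\epsilon)$-approximation~\cite{Cha99}. It also has a randomized quasi-polynomial-time $O(\log^2\tau/\log\log\tau)$-approximation~\cite{GLL19}. It has no polynomial-time $O(\log^{2-\epsilon}\tau)$-approximation unless \np{} has zero-error randomized quasi-polynomial-time algorithms~\cite{HK03}. Theorem~\ref{thm-dst} transfers all three results.

\begin{corollary}
Let $\epsilon>0$ be fixed. CCAC can be approximated within $O(m_{\rm r}^{\epsilon})$ in polynomial time, and within $O(\log^2m_{\rm r}/\log\log m_{\rm r})$ in randomized quasi-polynomial time. Even with three votes, it has no polynomial-time $O(\log^{2-\epsilon}m_{\rm r})$-approximation unless \np{} has zero-error randomized quasi-polynomial-time algorithms.
\end{corollary}

A recent preprint of Hajiaghayi and Yun~\cite{HY26} shows that a deterministic polynomial-time $N^{o(1)}$-approximation for DST would imply $\fpt=\W{1}$. Given that result, Theorem~\ref{thm-dst} yields the same conclusion for a deterministic polynomial-time $m^{o(1)}$-approximation of CCAC with three votes. Nothing else in this paper depends on the preprint.

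\section{Conclusion}\label{sec-con}
We have shown that each of the five hard control problems for TSMR is complete for a level of the W-hierarchy with respect to the budget. Constructive voter control lies at the third level because the controller must provide an eliminator for every successor of~$p$. A destructive controller needs only one surviving successor or one eliminator of $p$, and that problem stays at the second level. Our reductions also show that a larger budget does not make constructive voter control tractable.

Some cases remain open. Theorem~\ref{thm-dc-dual} places $p$ at or near the start of the agenda, and does not classify DCDV with respect to $n-k$ when $p$ is penultimate. The complexity of \prob{Possible Winner} for TSMR with a constant number of votes is not settled here either. Finally, our constructions use unrestricted preferences, and it would be interesting to know on which restricted domains the \W{3}-hardness persists.

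\end{document}
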